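\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\re}[1]{\mathrm{Re}\{#1\}}
\newcommand{\diag}[1]{\mathrm{diag}\{#1\}}
\newcommand{\HT}{\mathsf{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Cp}{\mathbb{C}_+}

\begin{document}

\title{A Direct Proof of the Positive-Function Certificate for Regional Pole Placement via the Minimum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the decentralized certificate for regional pole placement due to Sun, Jiang, Peng, Zhu, He, and Geng. The certificate concerns proper real-rational subsystems coupled by a static network, and a target region cut out by a half-plane and its mirror image. It places all closed-loop poles in this region if the rotated subsystems are positive functions and the rotated network matrix has a positive semi-definite Hermitian part. The characteristic determinant must not vanish identically, a requirement that is tacit in the original statement and cannot be dropped. The original proof builds a real system of twice the size and invokes the feedback theorem for positive real systems. We need neither step. By the scalar minimum principle, a positive function driven by a fixed input vector either absorbs power at every point of the open right half-plane or returns a constant output. A closed-loop pole outside the region therefore forces the characteristic determinant to vanish everywhere. The same argument covers the loop-transformed certificate used for DC microgrids.
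\end{abstract}

\noindent\textit{Key words:} Regional pole placement, decentralized certification, positive function, minimum principle, DC microgrid.

\section{Introduction}
Requirements on the decay and damping of a linear system can be expressed by a region of the complex plane that must contain its poles. When a model of the whole system is available, such \textit{regional pole placement} can be tested by linear matrix inequalities \cite{chilali}. For networks in which nobody holds that model, Sun et al.\ \cite[Th.~9]{sun} obtained a test that splits into one condition per subsystem and one on the network. After a change of variable and a rotation, each subsystem has to be a \textit{positive function} \cite{belevitch}, the complex-coefficient analogue of a positive real (PR) function.

The proof in \cite{sun} is a reduction to real coefficients. Each subsystem is replaced by a real-equivalent of twice the size, which is shown to be PR through four equivalences. The PR feedback theorem \cite{brogliato} is then applied to the doubled loop, and the roots of that loop are traced back to the original one. The reason why the poles stay in the region is thus located inside a quoted theorem. The later stability criterion \cite[Th.~1]{sun2} relies on a passivity theorem in the same way.

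Complex coefficients can also be handled within more general theories. Imaginary-axis characterizations and feedback results for operator-valued PR functions are developed in \cite{guiver}. Closest to our argument are the invariance theorems for Herglotz--Nevanlinna and PR functions \cite{gesztesy,derkach,logemann}, by which lossless behavior at one interior point persists over the entire half-plane. For rational subsystems and a static network, however, only a small and elementary part of these theories is needed.

This paper isolates that part and proves the certificate from the definitions. One scalar identity shows that a positive function is, on each input vector, either strictly dissipative in the open right half-plane or constant (Lem.~\ref{lem:alternative}). A closed-loop pole outside the target region supplies a vector on which dissipation fails. The constant alternative then makes the characteristic determinant vanish identically. This proves the certificate whenever that determinant is not the zero function (Th.~\ref{thm:main}), and in the remaining case its conclusion is false (Rem.~\ref{rem:degenerate}). No real-equivalent, state-space realization, or closed-loop transfer matrix enters the proof, and no result of \cite{sun} or of passivity theory is quoted in it.

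\textit{Notation.} The open right half-plane is $\Cp=\{\nu\mid\re{\nu}>0\}$, and $j$ is the imaginary unit. A bar denotes complex conjugation, and $A^\HT$ is the conjugate transpose of $A$. We write $A\succeq0$ if $A$ is Hermitian and positive semi-definite, $\otimes$ for the Kronecker product, and $\diag{\cdot}$ for a block-diagonal matrix. A rational matrix is proper if it is finite at $\infty$, and its poles are those of its entries. Equality of rational functions is denoted by $\equiv$.

\section{Problem Formulation}
We use the setting of \cite{sun}. For $k=1,\dots,N$, let $G_k(s)$ be a proper $m\times m$ rational matrix with real coefficients. Let $G=\diag{G_1,\dots,G_N}$ and $Y\in\mathbb{R}^{mN\times mN}$. The networked system is
\begin{equation}\label{eq:system}
\eta=G(s)w,\qquad w=-Y\eta,
\end{equation}
and its closed-loop poles are, by definition, the roots of the characteristic determinant
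\begin{equation}\label{eq:char}
\chi(s)\triangleq\det\big(I+G(s)Y\big).
\end{equation}
Arbitrary real numbers $\theta_0,\omega_0,\sigma_0$ specify a half-plane $\calD_0$ and a target region $\calD$:
\begin{equation}\label{eq:region}
\begin{aligned}
\calD_0&\triangleq\{s\mid\re{e^{-j\theta_0}(s-j\omega_0)}\le\sigma_0\},\\
\calD&\triangleq\{s\mid s\in\calD_0\text{ and }\bar s\in\calD_0\}.
\end{aligned}
\end{equation}
This is the region $\calD(\theta_0,\omega_0,\sigma_0)$ of \cite{sun}. Shifted left half-planes, damping sectors, and horizontal strips are examples.

\begin{defn}\label{def:stable}
(Regional pole placement \cite{chilali,sun}) System \eqref{eq:system} is called $\calD$-stable if $\chi$ has no root outside $\calD$.
\end{defn}

\begin{prob}\label{prob:main}
(Direct certification) Deduce $\calD$-stability from the local and network conditions of \cite[Th.~9]{sun}, for every system with $\chi\not\equiv0$, without appealing to an interconnection theorem.
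\end{prob}

\section{Direct Certification of Regional Pole Placement}
\subsection{Region Mapping and Positive Functions}
The conditions of \cite{sun} are written in the variable $\nu$ defined by
\begin{equation}\label{eq:mapping}
s(\nu)=e^{j\theta_0}(\nu+\sigma_0)+j\omega_0.
\end{equation}
Substitution into \eqref{eq:region} shows that $s(\nu)\notin\calD_0$ exactly when $\nu\in\Cp$. Given real angles $\Phi=\diag{\phi_1,\dots,\phi_N}$, the rotated subsystems and the rotated network matrix are
\[
\hat G_k(\nu)\triangleq e^{j\phi_k}G_k(s(\nu)),\qquad \hat Y\triangleq e^{-j\Phi\otimes I_m}Y.
\]
With $\hat G=\diag{\hat G_1,\dots,\hat G_N}$, the rotations cancel block by block:
\begin{equation}\label{eq:cancel}
\hat G(\nu)\hat Y=G(s(\nu))Y.
\end{equation}

\begin{defn}\label{def:positive}
\cite{belevitch,sun} A square proper rational matrix $M(\nu)$ with complex coefficients is a \textbf{positive function} if:
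\begin{enumerate}[label=\alph*)]
\item $M$ has no pole in $\Cp$.
\item $M(j\omega)+M(j\omega)^\HT\succeq0$ whenever $\omega\in\mathbb{R}$ and $j\omega$ is not a pole.
\item Each pole on the imaginary axis is simple and has a residue $R\succeq0$.
\end{enumerate}
\end{defn}

We use the classical minimum principle in the following form, and recall its proof for completeness.

\textit{Minimum principle.} Let $f$ be a scalar proper rational function with no pole in $\re{\nu}\ge0$. If $\re{f}\ge0$ on the imaginary axis, then $\re{f}$ is either positive throughout $\Cp$ or zero throughout $\Cp$.

This is clear for constant $f$. Otherwise, at any $\nu\in\Cp$ we have $f(\nu+z)=f(\nu)+cz^r+O(z^{r+1})$ with $c\ne0$ and $r\ge1$, so a small $z$ with $cz^r<0$ lowers $\re{f}$. Hence, the minimum of $\re{f}$ over the compact set $\{\re{\nu}\ge0\}\cup\{\infty\}$ is attained only on the axis or at $\infty$, where $\re{f}\ge0$.

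\subsection{Main Results}
The quantity $\re{v^\HT M(\nu)v}$ is the power that $M$ absorbs from the input $v$ at the complex frequency $\nu$. The following lemma is all that we need to know about positive functions.

\begin{lem}\label{lem:alternative}
Let $M$ be a positive function and $v$ a constant complex vector. Then $\re{v^\HT M(\nu)v}>0$ for all $\nu\in\Cp$, or $M(\nu)v$ does not depend on $\nu$.
\end{lem}
\textit{Proof:} Split off the imaginary poles,
\[
M(\nu)=M_0(\nu)+\sum_l\frac{R_l}{\nu-j\omega_l}.
\]
By a) and c), $R_l\succeq0$, and the proper matrix $M_0$ has no pole in $\re{\nu}\ge0$. With $f=v^\HT M_0v$,
\begin{equation}\label{eq:power}
\re{v^\HT M(\nu)v}=\re{f(\nu)}+\re{\nu}\sum_l\frac{v^\HT R_lv}{|\nu-j\omega_l|^2}.
\end{equation}
The last term vanishes on the imaginary axis away from the poles, so b) and continuity give $\re{f}\ge0$ on the whole axis. Each of the two terms on the right is therefore positive throughout $\Cp$ or zero throughout $\Cp$, the first by the minimum principle and the second by inspection. The same holds for their sum. As $v$ is arbitrary, this also shows that $M+M^\HT\succeq0$ on $\Cp$.

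If the sum is zero for the given $v$, semi-definiteness yields $(M+M^\HT)v=0$ on $\Cp$. Then $M(\nu)v=-M(\nu)^\HT v$ is both holomorphic and antiholomorphic in $\nu$, and hence constant.\hfill$\square$

\medskip
The certificate \cite[Th.~9]{sun} now follows by applying the lemma to a single vector.

\begin{thm}\label{thm:main}
Suppose that, for some $\Phi$, every $\hat G_k$ is a positive function and $\hat Y+\hat Y^\HT\succeq0$. If $\chi$ has a root outside $\calD$, then there is a constant vector $x\neq0$ with
\[
\big(I+G(s)Y\big)x\equiv0.
\]
In particular, system \eqref{eq:system} is $\calD$-stable whenever $\chi\not\equiv0$.
\end{thm}
\textit{Proof:} (i) Since $\chi$ has real coefficients, the conjugate of a root is a root. A root outside $\calD$ thus gives a root outside $\calD_0$, which equals $s(\nu_0)$ for some $\nu_0\in\Cp$.

(ii) The block-diagonal matrix $\hat G$ inherits a)--c) from its blocks. In particular, it is finite at $\nu_0$, and $I+\hat G(\nu_0)\hat Y$ is singular by \eqref{eq:cancel}. Take $x\ne0$ in its kernel and put $v=\hat Yx$. Then $\hat G(\nu_0)v=-x$, and so
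\[
\re{v^\HT\hat G(\nu_0)v}=-\tfrac12\,x^\HT(\hat Y+\hat Y^\HT)x\le0.
\]
By Lem.~\ref{lem:alternative}, $\hat G(\nu)v$ is constant, with value $-x$. That is, $(I+\hat G(\nu)\hat Y)x\equiv0$. By \eqref{eq:cancel}, this is the first claim, and it implies $\chi\equiv0$.\hfill$\square$

\medskip
This solves Problem~\ref{prob:main}. Nothing below is needed for Th.~\ref{thm:main}.

\begin{rem}\label{rem:degenerate}
(Why $\chi\not\equiv0$ costs no generality) If $\chi\equiv0$, every complex number is a root of \eqref{eq:char}, so the system is not $\calD$-stable. The statement in \cite{sun} excludes this case tacitly, by treating \eqref{eq:system} as a well-defined feedback loop. The two positivity conditions alone do not exclude it. For $N=m=1$, $G=1$, $Y=-1$, and $\phi_1=\pi/2$, both hold with $\hat G=\hat Y=j$, yet $\chi\equiv0$. Hence, Th.~\ref{thm:main} covers every case in which the original statement is true. It allows multivariable and biproper subsystems, poles on the boundary of $\calD_0$, unequal angles, and a singular or nonsymmetric $Y$. The usual well-posedness condition $\chi(\infty)\neq0$ implies $\chi\not\equiv0$ but is not required.
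\end{rem}

\begin{rem}\label{rem:credit}
(Known ingredients and the simplification) Lem.~\ref{lem:alternative} is not claimed as a new fact. Removing the imaginary poles and applying the minimum principle is the classical way to pass from the axis to the half-plane in network theory \cite{brune,anderson}. The constant alternative is a rational case of the invariance phenomenon in \cite{gesztesy,logemann} and \cite[Th.~1.2 and Prop.~3.5]{derkach}, whose link to the maximum principle is well known. In \cite{derkach}, it is derived from nonnegative kernels, which come from an integral representation or a Cayley transform. Here, both facts are read off from \eqref{eq:power}.

The contribution is the observation that this alternative, applied to the network signal $v=\hat Yx$ of a putative mode, already proves the certificate. A proof through the PR feedback theorem must show that the closed-loop transfer matrix is PR and then relate the poles of that matrix to the roots of $\chi$. Both tasks disappear, along with the passage to real coefficients and back.
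\end{rem}

\begin{rem}\label{rem:real}
(The real-equivalent) The equivalence \cite[Lem.~7]{sun}, although unused above, is convenient for numerical tests, and its proof can be condensed as well. Write $M=M_{\rm re}+jM_{\rm im}$ with proper real-rational parts, and set
\[
\langle M\rangle=\begin{bmatrix}M_{\rm re}&-M_{\rm im}\\ M_{\rm im}&M_{\rm re}\end{bmatrix},\qquad
V=\frac1{\sqrt2}\begin{bmatrix}I\\-jI\end{bmatrix}.
\]
The matrix $V$ is one block column of the unitary matrix used in \cite{sun}. With $X=VMV^\HT$, multiplication gives
\[
\langle M\rangle(\nu)=X(\nu)+\overline{X(\bar\nu)},\qquad M=V^\HT\langle M\rangle V.
\]
Conditions a)--c) survive sums, constant congruences, and conjugation of the coefficients, with b) extending to any cancelled pole by continuity. Thus, $M$ is positive exactly when the real-rational $\langle M\rangle$ is positive, i.e., PR.
\end{rem}

\section{Application to DC Microgrids}
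A constant power load is unstable in isolation, so the microgrid results of \cite{sun} use the certificate after a loop transformation. For real indices $y_k$ with $\det(I-y_k\hat G_k)\not\equiv0$, let $\Lambda=\diag{y_1,\dots,y_N}\otimes I_m$ and
\[
\tilde G_k\triangleq(I-y_k\hat G_k)^{-1}\hat G_k,\qquad \tilde Y\triangleq\hat Y+\Lambda.
\]
Step (ii) in the proof of Th.~\ref{thm:main} makes no use of real coefficients, and therefore applies to these matrices too.

\begin{cor}\label{cor:loop}
If $\chi\not\equiv0$, every $\tilde G_k$ is a positive function, and $\tilde Y+\tilde Y^\HT\succeq0$, then system \eqref{eq:system} is $\calD$-stable.
\end{cor}
\textit{Proof:} Let $\tilde G=\diag{\tilde G_1,\dots,\tilde G_N}$. Since $\Lambda$ commutes with $\hat G$,
\begin{align*}
I+\tilde G\tilde Y&=(I-\Lambda\hat G)^{-1}(I+\hat G\hat Y),\\
I+\Lambda\tilde G&=(I-\Lambda\hat G)^{-1}.
\end{align*}
Hence, $\det(I+\tilde G(\nu)\tilde Y)=d(\nu)\chi(s(\nu))$, where $d=\det(I+\Lambda\tilde G)\not\equiv0$ has no pole in $\Cp$. By step (i), a root of $\chi$ outside $\calD$ makes $I+\tilde G(\nu_0)\tilde Y$ singular for some $\nu_0\in\Cp$. Step (ii), applied to $\tilde G$ and $\tilde Y$, then gives $\det(I+\tilde G\tilde Y)\equiv0$. Thus $\chi\equiv0$, a contradiction.\hfill$\square$

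\medskip
In the microgrid model of \cite{sun}, the devices are scalar and strictly proper, $Y$ is symmetric, and $\Phi=\theta_0I$. Then $\chi(\infty)=1$, so $\chi\not\equiv0$ is automatic, and $\tilde Y+\tilde Y^\HT=2(\cos\theta_0\,Y+\Lambda)$. The microgrid is therefore $\calD$-stable if all $\tilde G_k$ are positive and $\cos\theta_0\,Y+\Lambda\succeq0$. This is the criterion on which the grid code of \cite[Th.~13]{sun} is built.

\section{Conclusion}
This paper proves the positive-function certificate of \cite{sun} directly, for every system in its setting whose characteristic determinant is not identically zero. The proof consists of one scalar identity, the minimum principle, and a power balance for one closed-loop mode. It shows that, under the two positivity conditions, a root outside the target region can arise only from a constant null vector of $I+G(s)Y$. Strictly proper subsystems, including the DC microgrid devices, admit no such vector.

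Since the minimum principle is not specific to half-planes, future work may examine whether the same argument gives less conservative tests on the boundary of an intersection of target regions.

\end{document}
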